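# Edge Inference without Sparsity in Poisson and Related Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for an edge of a high-dimensional exponential family graphical model are usually derived under sparsity. We ask how short such an interval can be when no sparsity is assumed, and show that the answer is set by the tail of the base measure. We assume that the marginals are uniformly sub-exponential, and that $\mathbb E[X_jX_l]$ is bounded below for the target pair and for the edges that meet it. In a Poisson graphical model on $p$ nodes, these moment conditions force the edge weights at both endpoints to have $\ell_1$ norm $O(\log p)$, whatever the degrees. From $n$ observations, a convex program and one correction step estimate the edge with error $O((\log p)^{3/2}/\sqrt n)$. We prove that this rate is minimax when $p\ge n^2$ and $\log^3p\le n/\log^2n$. For exponential and geometric models the minimax rate is $\sqrt{\log p/n}$ when $n^2\le p\le e^{\sqrt n}$. Within a class of log-concave count families with nonpositive edges, the rate is $n^{-1/2+o(1)}$ in every polynomial dimension exactly when the log-ratio of successive base probabilities grows subpolynomially. For bounded support, as in Ising and truncated Poisson models, the same moment conditions allow no consistent estimator once $p\ge Cn^2$.

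## 1 Introduction

Exponential family graphical models describe conditional dependence among counts, waiting times and other non-Gaussian measurements [Besag, 1974, Yang et al., 2015]. Given a probability measure $\nu$ on $[0,\infty)$, the pairwise model for $X=(X_1,\dots,X_p)$ is

$$
\mathbb P_\theta(dx)=\exp\Big(\sum_j\theta_{jj}x_j+\sum_{j<l}\theta_{jl}x_jx_l-A(\theta)\Big)\,\nu^{\otimes p}(dx). \tag{1}
$$

We set $\theta_{lj}=\theta_{jl}$ and call $\{j,l\}$ an edge if $j\ne l$ and $\theta_{jl}\neq0$. Given the other coordinates, $X_a$ has density $\exp(h_ax-\bar A(h_a))$ with respect to $\nu$, where

$$
h_a=\theta_{aa}+\sum_{j\ne a}\theta_{aj}X_j,\qquad \bar A(h)=\log\int e^{hx}\,\nu(dx).
$$

Wang and Kolar [2016] construct confidence intervals for a single weight $\theta_{ab}$ from the composite likelihood of its two endpoints. They treat the Gaussian, Ising and Poisson families together, under assumptions on sparsity, eigenvalues and moments. Moments can be estimated directly, while sparsity concerns the unknown graph. We ask what can be said about $\theta_{ab}$ when $p\gg n$ and only moments are controlled.

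For Ising models, it turns out, the edge cannot be estimated consistently. For Poisson models, dropping sparsity costs only a factor $(\log p)^{3/2}$. The reason is that a Poisson variable is unbounded and does not inhibit itself. A node with many inhibiting neighbors needs a large potential to be active at all. If that potential is too large, the node takes a huge value and suppresses its neighbors. Bounded moments rule this out, and so they limit the total weight at the node.

We make this quantitative for a class of count families, in terms of

$$
r(x)=\log\frac{\nu(x-1)}{\nu(x)}.
$$

Under our moment conditions, the $k$ largest weights at an endpoint sum to $O(r(k))$, and the edge can be estimated with error $O(r(p)\sqrt{\log p/n})$. We prove a lower bound of the same order when $r$ grows at most like a power of $\log x$ and satisfies a mild regularity condition, in the range of dimensions given in Corollary 8.

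**Related work.** Our results bear on two lines of research. The first is estimation and inference in the model (1). Yang et al. [2015] prove graph recovery under eigenvalue and incoherence conditions, with a sample size growing at least quadratically in the degree. Edge inference is developed under sparsity assumptions by Wang and Kolar [2016], Yang et al. [2018] and Yu et al. [2020]. For finite alphabets, a bound on the degree can be replaced by an assumed bound $W$ on the $\ell_1$ norm of the weights at a node, at a cost exponential in $W$ [Klivans and Meka, 2017, Wu et al., 2019]. Here $W$ is a consequence of the moment conditions, and our error is linear in it. This matters because $W$ can be of order $\log p$.

The second line concerns regularization by sign constraints in Gaussian models [Slawski and Hein, 2015, Kelner et al., 2020]. The closest work is Soloff et al. [2020]. They bound the entrywise $\ell_1$ norm of an M-matrix by twice its trace. Without sparsity, they obtain the minimax rate $\sqrt{\log p/n}$ in a Stein loss averaged over the whole matrix. We treat a single edge, and our mechanism is different: signs alone do not suffice, as Theorem 7 shows. To our knowledge, no minimax rate for an edge of a Poisson or exponential graphical model without sparsity was known.

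Several of our tools are borrowed. The correction step uses the doubly robust odds ratio score of Chen [2007] and Tchetgen Tchetgen et al. [2010]. The pilot is analyzed by the usual slow-rate argument [Greenshtein and Ritov, 2004]. Lower bounds based on many weak common neighbors appear in Ren et al. [2015] and Cai and Guo [2017]. Using the phases of a hard-core model as hidden states is familiar from Sly [2010].

**Notation.** We write $[p]=\{1,\dots,p\}$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. Unless stated otherwise, they depend only on $\nu$ and on the constant $K$ of Section 3. We write TV and KL for total variation distance and Kullback–Leibler divergence.

## 2 Methodology

Fix the pair $a,b$. Let $Z=(1,(X_j)_{j\ne a,b})$, and define $\alpha^*,\beta^*\in\mathbb R^{p-1}$ and $u,v$ by

$$
h_a=\theta_{ab}X_b+u,\qquad h_b=\theta_{ab}X_a+v,\qquad u=\alpha^{*T}Z,\qquad v=\beta^{*T}Z.
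$$

We use only observations in which both endpoints are small. Let $D=\mathbb 1\{X_a\le1,X_b\le1\}$, let $\nu_1$ be $\nu$ conditioned on $[0,1]$, and put

$$
\bar A_1(h)=\log\int e^{hx}\nu_1(dx),\qquad g=\bar A_1'.
$$

For count data, $g$ is a shifted logistic function. Take $n$ even and split the sample into halves, with empirical means $\mathbb E_1$ and $\mathbb E_2$. The procedure has two steps and two inputs, $B$ and $W$.

In the first step we minimize the composite likelihood of the two endpoints, restricted to $D=1$:

$$
L_n(t,\alpha,\beta)=\tfrac12\mathbb E_1\big[D\{\ell(X_a,\,tX_b+\alpha^TZ)+\ell(X_b,\,tX_a+\beta^TZ)\}\big],
$$

where $\ell(x,h)=\bar A_1(h)-xh$. The pilot is a solution of the convex program

$$
(\hat t,\hat\alpha,\hat\beta)\in\arg\min\{L_n(t,\alpha,\beta):\ -B\le t\le0,\ \|\alpha\|_1\le W,\ \|\beta\|_1\le W\}. \tag{2}
$$

In the second step, put $\hat u=\hat\alpha^TZ$, $\hat v=\hat\beta^TZ$ and

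$$
\psi_t=D\,e^{-tX_aX_b}\,(X_a-g(\hat u))(X_b-g(\hat v)).
$$

The estimator $\check\theta_{ab}$ is the projection onto $[-B,0]$ of

$$
\hat t+\frac{\mathbb E_2[\psi_{\hat t}]}{\mathbb E_2[X_aX_b\psi_{\hat t}]}. \tag{3}
$$

If the denominator vanishes, we return $\hat t$.

The idea is as follows. The pilot has squared prediction error of order $W\sqrt{\log p/n}$. Weighting by $e^{-\theta_{ab}X_aX_b}$ makes the endpoints conditionally independent, so the bias of (3) is a product of two prediction errors. The restriction to $D=1$ makes the loss Lipschitz in the linear predictor, which avoids factors such as $e^W$. Appendix B gives the proof.

## 3 Theoretical Properties

We begin with the class of base measures.

**Assumption 1** (Base measure). *One of the following holds.*

*(i) The support of $\nu$ is $\{0,1,2,\dots\}$. The sequence $r(x)=\log(\nu(x-1)/\nu(x))$, $x\ge1$, is nondecreasing, $r(x)/x$ is nonincreasing, and $r(1)\ge1$.*

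*(ii) The measure $\nu$ is the standard exponential law, and we put $r\equiv1$.*

Exponential tilting of $\nu$ adds a constant to $r$ and does not change the family (1). Thus every count family with nondecreasing concave $r$ is covered. For the Poisson family we may take $r(x)=1+\log x$. We extend $r$ by linear interpolation, with $r=r(1)$ on $[0,1]$.

Throughout, edge weights are nonpositive. When $r(x)=o(x)$, and in particular for Poisson and exponential models, this is forced by $A(\theta)<\infty$. Indeed, a positive term $\theta_{jl}x_jx_l$ would outgrow the base measure along $x_j=x_l$.

Our other two assumptions concern moments only. Fix $K\ge1$.

**Assumption 2** (Tails). *For all $j$, $\mathbb E\,e^{X_j/K}\le2$.*

**Assumption 3** (Co-occurrence). *We have $\mathbb E[X_jX_l]\ge1/K$ for the pair $\{a,b\}$ and for every edge $\{j,l\}$ that meets $\{a,b\}$.*

Assumption 2 plays the role of the tail conditions in Wang and Kolar [2016]. Assumption 3 follows from $\min_{j\ne l}\mathbb E[X_jX_l]\ge1/K$, which does not refer to the graph. It excludes rarely active neighbors of $a$ and $b$.

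Let $\Theta(p,K)$ be the set of normalizable $\theta$ with nonpositive edge weights that satisfy Assumptions 2 and 3. We place no condition on degrees, norms or eigenvalues.

Our first result shows that moments control the weights.

**Theorem 4** ($\ell_1$ bound). *Suppose that Assumption 1 holds, that the edge weights are nonpositive, and that $\max_j\mathbb E X_j^2\le\kappa$. For every node $a$ and every nonempty $S\subseteq[p]\setminus\{a\}$,*

$$
\sum_{j\in S}|\theta_{aj}|\,\mathbb E[X_aX_j]\le C\,r(|S|),
$$

*where $C$ depends only on $\nu$ and $\kappa$.*

The bound does not involve $p$. On $\Theta(p,K)$, it shows that the $k$-th largest absolute weight at $a$ or $b$ is $O(r(k)/k)$. In the Poisson case, the $k$ largest sum to $O(1+\log k)$. The models in Appendix C.2 attain this order.

**Theorem 5** (Upper bound). *Under Assumption 1 there are constants $B,C$, depending only on $\nu$ and $K$, with the following property. For $W=B\,r(p)$, every even $n$, every $p\ge3$ and every $\theta\in\Theta(p,K)$,*

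$$
\mathbb P_\theta\Big(|\check\theta_{ab}-\theta_{ab}|>C\,r(p)\sqrt{\frac{\log p}{n}}\Big)\le p^{-3}.
$$

This gives a confidence interval that is valid in finite samples when $K$ is known. If $\min_{j\ne l}\mathbb E[X_jX_l]\ge1/K$, a union bound shows that the intervals for all pairs hold together with probability at least $1-1/p$.

For the converse, let $\mathcal R(n,p)$ be the infimum of all $\rho$ for which some estimator $\hat\theta$ satisfies

$$
\sup_{\theta\in\Theta(p,K)}\mathbb P_\theta(|\hat\theta-\theta_{ab}|>\rho)\le\tfrac14.
$$

This is the smallest half-length of a uniformly valid fixed-length interval at level $3/4$.

**Theorem 6** (Lower bound). *Under Assumption 1 there are $c,K_0,n_0$, depending only on $\nu$, such that for $K\ge K_0$, $n\ge n_0$ and $n^2\le p\le e^{\sqrt n}$,*

$$
\mathcal R(n,p)\ge c\,\min\Big\{r(p^{1/300})\sqrt{\frac{\log p}{n}},\ \frac1{\log n}\Big\}.
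$$

We have not optimized the exponent $1/300$. For $p\le n^{100}$, the proof uses only models in which every pair satisfies $\mathbb E[X_jX_l]\ge1/K$.

**Theorem 7** (Bounded support). *Let $\nu$ be nondegenerate with bounded support in $[0,\infty)$. There are $c,C,K_0,n_0$, depending only on $\nu$, such that $\mathcal R(n,p)\ge c$ whenever $K\ge K_0$, $n\ge n_0$ and $p\ge Cn^2$.*

Theorems 5 and 6 together give our main conclusion.

**Corollary 8.** *Suppose that Assumption 1 holds and $K\ge K_0$.*

*(a) Suppose that $r(x^2)\le Cr(x)$ for $x\ge1$. Then, for large $n$,*

$$
\mathcal R(n,p)\asymp r(p)\sqrt{\frac{\log p}{n}}
$$

*whenever $n^2\le p\le e^{\sqrt n}$ and the right side is $O(1/\log n)$.*

*(b) If $r(x)=x^{o(1)}$, then $\mathcal R(n,n^\gamma)=n^{-1/2+o(1)}$ for every integer $\gamma\ge2$. Otherwise there is an integer $\gamma$ such that $\mathcal R(n,n^\gamma)\ge c/\log n$ for infinitely many $n$.*

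*Proof.* For (a), iterating the hypothesis nine times gives $r(p)\le C r(p^{1/300})$. The first claim of (b) follows from the two theorems and $r\ge1$. For the second, choose $\delta\in(0,1]$ such that $r(x)\ge x^\delta$ for arbitrarily large $x$. For such $x$, apply Theorem 6 with $n=\lceil x^\delta\rceil$ and $\gamma=\lceil300/\delta\rceil$. ∎

## 4 Examples

Table 1 applies the results to common families. In each row, $K$ and $n$ are sufficiently large and $n^2\le p\le e^{\sqrt n}$.

**Table 1: Minimax error for one edge under Assumptions 2 and 3, with nonpositive edge weights**

| Family | Order of $r(x)$ | $\mathcal R(n,p)$ | Further condition |
|---|---|---|---|
| Exponential, geometric, negative binomial with shape $\ge1$ | $1$ | $\asymp\sqrt{\log p/n}$ | none |
| Poisson, or $\nu(x)\propto\lambda^x/(x!)^\kappa$ with $\kappa>0$ | $1+\log x$ | $\asymp(\log p)^{3/2}/\sqrt n$ | $\log^3p\le n/\log^2n$ |
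| $\nu(x)\propto e^{-x^\alpha}$ on the counts, $1<\alpha\le2$ | $x^{\alpha-1}$ | $\ge c/\log n$ | $p\ge n^{150/(\alpha-1)}$ |
| Ising on $\{0,1\}$, truncated Poisson | not defined | $\ge c$ | $p\ge Cn^2$ |

We make two observations.

i) The minimax error in the Poisson model exceeds that in the geometric model by a factor of order $\log p$. The lower bound shows that this factor is not an artifact of the estimator.

ii) The Poisson base measure is often truncated, or given a lighter tail, to allow positive edges [Yang et al., 2013]. The last two rows show a statistical cost of doing so. Truncation at a fixed level destroys uniform consistency without sparsity, even if all edges remain nonpositive.

## 5 Conclusion

Under moment conditions alone, an edge of a Poisson or exponential graphical model can be estimated within a power of $\log p$ of the parametric rate. We have found the exact power over a wide range of dimensions, and shown that the property fails for substantially lighter tails.

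The results are rates: we do not derive a limiting distribution or calibrate the constant in the interval. We also leave open the exact rate for $p<n^2$, the exact rate for polynomially growing $r$, and how far Assumption 3 can be weakened.

## References

J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B*, 36(2):192–236, 1974.

T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Stat.*, 45(2):615–646, 2017.

H. Y. Chen. A semiparametric odds ratio model for measuring association. *Biometrics*, 63(2):413–421, 2007.

E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 10(6):971–988, 2004.

J. Kelner, F. Koehler, R. Meka, and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. In *NeurIPS*, 2020.

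A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Stat.*, 43(3):991–1026, 2015.

M. Slawski and M. Hein. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra Appl.*, 473:145–179, 2015.

A. Sly. Computational transition at the uniqueness threshold. In *FOCS*, 2010.

J. A. Soloff, A. Guntuboyina, and M. I. Jordan. Covariance estimation with nonnegative partial correlations. *arXiv:2007.15252*, 2020.

E. J. Tchetgen Tchetgen, J. M. Robins, and A. Rotnitzky. On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*, 97(1):171–180, 2010.

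J. Wang and M. Kolar. Inference for high-dimensional exponential family graphical models. In *AISTATS*, 2016.

S. Wu, S. Sanghavi, and A. G. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. In *NeurIPS*, 2019.

E. Yang, P. Ravikumar, G. I. Allen, and Z. Liu. On Poisson graphical models. In *NeurIPS*, 2013.

E. Yang, P. Ravikumar, G. I. Allen, and Z. Liu. Graphical models via univariate exponential family distributions. *J. Mach. Learn. Res.*, 16, 2015.

Z. Yang, Y. Ning, and H. Liu. On semiparametric exponential family graphical models. *J. Mach. Learn. Res.*, 19, 2018.

M. Yu, V. Gupta, and M. Kolar. Simultaneous inference for pairwise graphical models with generalized score matching. *J. Mach. Learn. Res.*, 21, 2020.

## Appendix A. Proof of Theorem 4

**Exponential case.** We have $h_a<1$ almost surely. The other coordinates have positive density near zero, so $\theta_{aa}\le1$. Since $\mathbb E[X_a(1-h_a)]=1$,

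$$
\sum_{j\ne a}|\theta_{aj}|\,\mathbb E[X_aX_j]=1-(1-\theta_{aa})\mathbb EX_a\le1.
$$

**Count case.** Put $k=|S|$, $U=S\cup\{a\}$ and $c_\nu=-\log\nu(0)$. Given $X_{U^c}$, the vector $X_U$ follows a model of the form (1), with node potentials

$$
\eta_j=\theta_{jj}+\sum_{l\notin U}\theta_{jl}X_l.
$$

Let $A_U$ be its log-partition function, and put

$$
\eta=\max\big(0,\max_{j\in U}\eta_j\big),\qquad M=\mathbb E\Big[\sum_{j\in U}X_j\,\Big|\,X_{U^c}\Big].
$$

The divergence of this conditional law from $\nu^{\otimes U}$ is nonnegative, and the edge weights are nonpositive. Hence $A_U\le\eta M$.

Suppose that $\eta>0$. Consider the configuration with an integer value $t\geq 1$ at a node maximizing $\eta_j$, and zero elsewhere in $U$. Its edge terms vanish, and $\nu(t)\ge\nu(0)e^{-tr(t)}$. Therefore

$$
\eta M\ge A_U\ge t\eta-t\,r(t)-(k+1)c_\nu.
$$

Take $t=\lceil2M\rceil+k+1$, so that $t-M\ge t/2$ and $k+1\le t$. Since $r(x)/x$ is nonincreasing, we get

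$$
\eta\le2r(t)+2c_\nu\le2r(k)(3+2M/k)+2c_\nu.
$$

This also holds when $\eta=0$. By the Cauchy–Schwarz, Jensen and Minkowski inequalities, $\mathbb E[X_aM]\le(k+1)\kappa$. Thus $\mathbb E[X_a\eta_a]\le Cr(k)$.

Convexity and $\bar A(0)=0$ give $h\bar A'(h)\ge\bar A(h)\ge-c_\nu$. It follows that $\mathbb E[X_ah_a]=\mathbb E[h_a\bar A'(h_a)]\ge-c_\nu$. Finally,

$$
\sum_{j\in S}|\theta_{aj}|\,\mathbb E[X_aX_j]=\mathbb E[X_a\eta_a]-\mathbb E[X_ah_a]\le Cr(k).\qquad∎
$$

## Appendix B. Proof of Theorem 5

We first show that the true parameter is feasible in (2), and that a fixed fraction of the data is informative.

**Lemma 9.** *There are $B\ge1$ and $c>0$ such that every $\theta\in\Theta(p,K)$ satisfies*

$$
|\theta_{ab}|\le B,\qquad \|\alpha^*\|_1\le Br(p),\qquad\|\beta^*\|_1\le Br(p).
$$

*Moreover, there is an event $\mathcal G\in\sigma(Z)$ with $\mathbb P(\mathcal G)\ge c$, on which $|u|,|v|\le B$ and $\mathbb P(D=1\mid Z)\ge c$.*

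*Proof.* Assumption 2 gives $\mathbb EX_j\le K$ and bounds all fixed moments. By Theorem 4 and Assumption 3, $|\theta_{ab}|\le C$, and the edge weights at each endpoint have $\ell_1$ norm at most $Cr(p)$.

Let $\mu_a=\bar A'(h_a)$ and $\mu_b=\bar A'(h_b)$. For $t\ge1$, define

$$
E_t=\{X_a,X_b\le t,\ \ \mu_a,\mu_b\in[1/t,t]\}.
$$

Conditioning on all coordinates other than $a$ gives

$$
\mathbb E[X_aX_b\mathbb 1\{\mu_a<1/t\}]=\mathbb E[\mu_aX_b\mathbb 1\{\mu_a<1/t\}]\le K/t,
$$

and likewise for $b$. The probability that one of $X_a,X_b,\mu_a,\mu_b$ exceeds $t$ is at most $4K/t$. By Cauchy–Schwarz, $\mathbb E[X_aX_b\mathbb 1_{E_t^c}]\le C/\sqrt t$. Fix $t$ so that this is at most $1/(2K)$. Then $\mathbb P(E_t)\ge1/(2Kt^2)$.

The map $\bar A'$ is an increasing homeomorphism from the natural parameter interval onto $(0,\infty)$. So $h_a$ and $h_b$, and hence $u$ and $v$, are bounded on $E_t$. Put

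$$
\mathcal G=\{\mathbb P(E_t\mid Z)\ge\mathbb P(E_t)/2\}.
$$

Then $\mathbb P(\mathcal G)\ge\mathbb P(E_t)/2$. Since $u$ and $v$ are functions of $Z$, they are bounded on $\mathcal G$.

On $\mathcal G$, the conditional density of $(X_a,X_b)$ relative to $\nu^{\otimes2}$ varies by a bounded factor over $[0,t]^2$. That square has conditional mass at least $c$, so $\mathbb P(D=1\mid Z)\ge c$.

It remains to bound the intercepts. Integrating $\theta_{aa}=u+\sum_{j\ne a,b}|\theta_{aj}|X_j$ over $\mathcal G$ gives $|\theta_{aa}|\le Cr(p)$. The same argument applies to $b$. ∎

Write $t^*=\theta_{ab}$ and $\delta=W\sqrt{\log p/n}$. Because the estimator lies in $[-B,0]$, we may assume that $\delta$ is below a small constant. In particular, $\log p\le n$.

**Step 1: excess risk of the pilot.** The map $h\mapsto D\ell(X_a,h)$ is 1-Lipschitz and vanishes at zero. In (2), it is evaluated at linear forms in $(X_b,Z)$ with coefficient $\ell_1$ norm at most $2W$. Let $\Gamma$ be the supremum, over these forms, of the absolute difference between its empirical and population means.

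We use the contraction inequality [Ledoux and Talagrand, 1991, Theorem 4.12]. For 1-Lipschitz maps $\phi_i$ vanishing at zero, independent signs $\sigma_i$, a bounded set of vectors $z$ and a convex increasing $\Phi$, it states that

$$
\mathbb E\,\Phi\Big(\tfrac12\sup_z\Big|\sum_i\sigma_i\phi_i(z_i)\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_z\Big|\sum_i\sigma_iz_i\Big|\Big).
$$

Together with symmetrization and Assumption 2, this gives, for $0<\lambda W\le cn$,

$$
\mathbb Ee^{\lambda\Gamma}\le\mathbb E\exp\big(8\lambda W\|\mathbb E_1[\sigma(X_b,Z)]\|_\infty\big)\le2p\exp(C\lambda^2W^2/n).
$$

Take $\lambda=c\sqrt{n\log p}/W$. Then $\Gamma\le C\delta$ except with probability $p^{-3}/4$. The same holds for node $b$.

Condition on a first half-sample for which both bounds hold. Expectations below are over a new observation. Put $\hat h_a=\hat tX_b+\hat u$.

The true parameter is feasible, so the population excess risk of the pilot is at most $C\delta$. This excess risk is the average of two expected conditional KL divergences, each weighted by $D$. Since $\nu_1$ is supported in $[0,1]$, Pinsker's inequality gives

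$$
\mathbb E\big[D\,(g(h_a)-g(\hat h_a))^2\big]\le C\delta, \tag{4}
$$

and likewise for $b$.

**Step 2: errors of the pilot.** On $\mathcal G\cap\{D=1\}$, the variable $h_a$ is bounded. Hence

$$
|g(h_a)-g(\hat h_a)|\ge c\min(1,|h_a-\hat h_a|).
$$

Given $Z$ and $D=1$, on $\mathcal G$, the variable $X_b$ has density at least $c$ relative to $\nu_1$. For $y,y'\in[0,1]$, $|e|\le B$ and any real $w$,

$$
\min(1,|ey+w|)+\min(1,|ey'+w|)\ge|e|\,|y-y'|/B.
$$

Take $e=t^*-\hat t$ and $w=u-\hat u$, square, and integrate over independent $y,y'\sim\nu_1$. With (4) and Lemma 9, this yields

$$
(\hat t-t^*)^2\le C\delta. \tag{5}
$$

For a variable in $[0,1]$, the absolute third central moment is at most the variance. So $|g''|\le g'\le1$, and a shift of size at most $B$ changes $g'$ by a factor of at most $e^B$. Put $d_a=g(u)-g(\hat u)$ and $d_b=g(v)-g(\hat v)$. On $D=1$,

$$
|d_a|\le e^B|g(u+t^*X_b)-g(\hat u+t^*X_b)|\le e^B\big(|g(h_a)-g(\hat h_a)|+|\hat t-t^*|\big).
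$$

The same bound holds for $b$. Therefore

$$
\mathbb E[D(d_a^2+d_b^2)]\le C\delta. \tag{6}
$$

**Step 3: the correction.** Let $\Psi(t)=\mathbb E\psi_t$ and $J(t)=-\Psi'(t)=\mathbb E[X_aX_b\psi_t]$. Define

$$
\rho(Z)=\mathbb E[De^{-t^*X_aX_b}\mid Z],
$$

which lies between $\mathbb P(D=1\mid Z)$ and $e^B\mathbb P(D=1\mid Z)$.

Under the weight $De^{-t^*X_aX_b}$, the endpoints are independent given $Z$. Their means are $g(u),g(v)$ and their variances are $g'(u),g'(v)$. By (6) and Lemma 9,

$$
|\Psi(t^*)|=|\mathbb E[\rho\,d_ad_b]|\le C\delta,
$$

$$
J(t^*)=\mathbb E\big[\rho\,(g'(u)+g(u)d_a)(g'(v)+g(v)d_b)\big]\ge c-C\sqrt\delta.
$$

Also $|\Psi''|\le e^B$ on $[-B,0]$. For small $\delta$, (5) and Taylor's theorem now give

$$
J(\hat t)\ge c,\qquad \Psi(\hat t)=J(\hat t)(t^*-\hat t)+O(\delta).
$$

The summands in (3) are bounded by $e^B$. By Hoeffding's inequality, its numerator and denominator are within $C\sqrt{\log p/n}\le C\delta$ of $\Psi(\hat t)$ and $J(\hat t)$, except with probability $p^{-3}/2$. So (3) equals $t^*+O(\delta)$. Projection onto $[-B,0]$ does not increase the error. ∎

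## Appendix C. Proofs of Theorems 6 and 7

In this appendix, constants depend only on $\nu$, and $n$ is large. We write $x,y$ for the values at $a,b$, and $s=x+y$.

### C.1 Two mixtures that cannot be distinguished

We first compare two auxiliary experiments. Later we realize them, up to negligible error, by models in $\Theta(p,K)$.

Let $\pi$ be a centered law with variance $\sigma^2>0$ and an exponential moment near zero. Put

$$
\varphi(t)=\log\int e^{-t\xi}\pi(d\xi).
$$

Let $d=4$ if $\pi$ is symmetric and $d=3$ otherwise. Then $\varphi(t)=\sigma^2t^2/2+O(|t|^d)$ near zero.

Take $2kL$ features $\xi_l$, arranged in $2k$ blocks of size $L$. A selection $S=(l_1,\dots,l_{2k})$ chooses one feature from each block. For $\varepsilon>0$, define

$$
F=-\varepsilon\sum_{j\le k}\xi_{l_j},\qquad F_0=-\varepsilon\sum_{j>k}\xi_{l_j},\qquad F_1=F.
$$

Put $\Delta=k\varepsilon^2\sigma^2$, $t_0=-1$ and $t_1=-1-\Delta$. For $i\in\{0,1\}$, consider the measure

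$$
\exp(t_ixy+xF+yF_i)\,\nu(dx)\,\nu(dy)\,\pi^{\otimes2kL}(d\xi). \tag{7}
$$

Thus the endpoints have separate neighbors when $i=0$ and common neighbors when $i=1$. Let $Q_{i,S}$ be the normalized restriction of (7) to $\{s\le T\}$. Let $\bar Q_i$ be the average of $Q_{i,S}^{\otimes n}$ over a uniform $S$.

**Lemma 10.** *Suppose that $\int e^{x/10}\nu(dx)<\infty$, that $T\ge1$, and that $\nu^{\otimes2}(s\le T)\ge1/2$. There are $c_1,C_1>0$, depending only on $\nu$ and $\pi$, such that the conditions*

$$
\varepsilon T\le c_1,\qquad k\varepsilon^2T\le c_1,\qquad\sqrt n\,k\varepsilon^d\le c_1,\qquad k\,e^{C_1n\varepsilon^2}\le c_1L \tag{8}
$$

*imply $\mathrm{TV}(\bar Q_0,\bar Q_1)\le1/5$.*

*Proof.* On $\{s\le T\}$, the marginal of $(x,y)$ has unnormalized density $f_i$ relative to $\nu^{\otimes2}$, whatever $S$ is. Here

$$
\log f_0=-xy+k\varphi(\varepsilon x)+k\varphi(\varepsilon y),\qquad \log f_1=-(1+\Delta)xy+k\varphi(\varepsilon s).
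$$

For small $c_1$, we have $\Delta\le1$ and $e^{-2xy}\le f_i\le e^{s/20}$. In particular, both normalizers are bounded below.

The quadratic terms cancel, so $|\log f_1-\log f_0|\le Ck\varepsilon^ds^d$. We use

$$
(\sqrt{f_0}-\sqrt{f_1})^2\le\tfrac14\max(f_0,f_1)\,(\log f_1-\log f_0)^2.
$$

It shows that the normalized marginals have squared Hellinger distance at most $Ck^2\varepsilon^{2d}$. Their $n$-fold products are therefore within $C\sqrt nk\varepsilon^d\le1/20$ in total variation.

Now condition on all $n$ pairs $(x,y)$. Under either mixture, the feature blocks are independent. In each block, the values of one uniformly chosen feature are tilted by $e^{-\varepsilon w\xi}$, where $w\in\{0,x,y,s\}$. The chi-squared divergence of a block from its untilted law is

$$
\frac1L\Big(\prod e^{\varphi(2\varepsilon w)-2\varphi(\varepsilon w)}-1\Big)\le\frac1L\exp\Big(C\varepsilon^2\sum s^2\Big),
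$$

where the product and sum run over the observations.

By Markov's inequality, $\sum s^2\le Cn$ with probability at least $39/40$. These constants do not depend on $c_1$, and they determine $C_1$. On this event, the chi-squared divergence for all blocks together is at most $e^{2c_1}-1$.

For small $c_1$, each mixture is thus within $1/20$ of its $(x,y)$-marginal combined with independent untilted features. The triangle inequality finishes the proof. ∎

Suppose that we find two priors on $\Theta(p,K)$, with $\theta_{ab}=t_0$ and $\theta_{ab}=t_1$, whose data mixtures are within $1/5+o(1)$ in total variation. Any test between them has an error probability of at least $2/5-o(1)$. Hence

$$
\mathcal R(n,p)\ge\Delta/2. \tag{9}
$$

Prior mass $o(1)$ outside $\Theta(p,K)$ can be removed by conditioning.

For Theorem 6, we choose

$$
T=60\log n,\qquad\varepsilon=c_3\sqrt{\frac{\log p}{n}},\qquad k=\Big\lfloor c_2\min\Big\{\frac{r(p^{1/300})}{\varepsilon},\frac1{\varepsilon^2\log n}\Big\}\Big\rfloor. \tag{10}
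$$

Here $c_3\le1$ satisfies $C_1c_3^2\le1/40$ for both feature laws used below, and $c_2$ is a sufficiently small constant. Then $k\le n$, the first two conditions in (8) hold, and $\Delta$ has the order claimed in Theorem 6.

We need three consequences of Assumption 1. Let $\mu$ be the mean of $\nu$, and put $\varphi_\nu(t)=\bar A(-t)+\mu t$. For $t,s\ge0$ and $z>0$,

$$
0\le\varphi_\nu(t)\le C\min(t,t^2),\qquad r(z)\min(1,s/z)\le r(s). \tag{11}
$$

The first bound follows from $\bar A(-t)\le0$ and Taylor's theorem. The second follows from the two monotonicity conditions on $r$. Moreover,

$$
\iint e^{s\,r(s)/10}\,\nu(dx)\nu(dy)<\infty. \tag{12}
$$

This is immediate in the exponential case. For counts, $\sum_{j\le x}r(j)\ge xr(x)/2$. Applying this to $\max(x,y)\ge s/2$ gives $\nu(x)\nu(y)\le e^{-sr(s)/8}$, which proves (12).

### C.2 Independent neighbors

Here we prove Theorem 6 when $p\le n^{100}$ or $\nu$ is exponential. We then prove Theorem 7.

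Let $\pi$ be $\nu$ shifted by $-\mu$, so that $\varphi=\varphi_\nu$. Take $L=\lfloor(p-2)/(2k)\rfloor$.

The third condition in (8) holds because $d\ge3$ and $\sqrt nk\varepsilon^3\le c_2$. For $p\le n^{100}$, this follows from the second entry of the minimum in (10). For exponential $\nu$, it follows from the first entry and $\log p\le\sqrt n$. The fourth condition holds because $r(x)\le r(1)x$ for $x\ge1$, so that

$$
k^2\le Cp^{1/150}n\le Cp^{0.51}.
$$

Assign one node to each feature, with $\xi_l=X_l-\mu$, and leave unused nodes isolated with law $\nu$. Join $a$ to the features in $F$, and $b$ to those in $F_i$, with weight $-\varepsilon$. Put

$$
\theta_{ab}=t_i,\qquad\theta_{aa}=\theta_{bb}=k\varepsilon\mu,
$$

and set all other parameters to zero. On the nodes in use, the resulting weight is exactly (7).

Since $\varphi_\nu$ is convex and vanishes at zero, it is superadditive. So the unnormalized density of $(x,y)$ lies between $e^{-2xy}$ and $e^{k\varphi_\nu(\varepsilon s)}$. In both cases under consideration, $k\varepsilon\le c_2r(1/\varepsilon)$. Thus (11) gives

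$$
k\varphi_\nu(\varepsilon s)\le Ck\varepsilon\,s\min(1,\varepsilon s)\le Cc_2\,s\,r(s)\le s\,r(s)/20.
$$

By (12), the model is normalizable and $\mathbb Ee^{s/20}\le C$. Hence $\mathbb P(s>T)\le Cn^{-3}$, and the $n$-sample law is within $o(1)$ of $Q_{i,S}^{\otimes n}$, apart from the isolated nodes.

We check the moment conditions. Given $(x,y)$, the other nodes are independent, with laws that are nonpositive tilts of $\nu$. They are stochastically smaller than $\nu$. Assumption 2 follows for large $K$ by Jensen's inequality.

Fix a compact interval in $(0,\infty)$ of positive $\nu$-measure. Both $x$ and $y$ lie in it with probability at least $c$. On that event, every other node has conditional mean at least $c$. So all pairs satisfy $\mathbb E[X_jX_l]\ge c$. Lemma 10 and (9) now give the bound.

**Proof of Theorem 7.** Use the same models, with

$$
T=\max(1,2\max\operatorname{supp}\nu),\qquad\varepsilon=n^{-1/2},\qquad k=\lfloor c_1n/T\rfloor.
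$$

The restriction $s\le T$ has no effect, and (8) holds for $p\ge Cn^2$. The density of $(x,y)$ is bounded above and below, so the moment conditions follow as before. Since $\Delta\ge c$, (9) proves the theorem. ∎

### C.3 Neighbors controlled by a hidden state

It remains to prove Theorem 6 for count measures and $p>n^{100}$. The tail bound in C.2 permits a total weight of order $r(1/\varepsilon)$, which may now be too small. We obtain a larger total weight by letting the features take only a limited set of joint values.

Let $\pi$ be uniform on $\{-1,1\}$, and put

$$
L=m=\lfloor p^{1/20}\rfloor,\qquad M=\lfloor p^{1/2}\rfloor,\qquad\Omega=n^3.
$$

Now $d=4$, and $\sqrt nk\varepsilon^4\le c_2\log p/(\sqrt n\log n)\to0$. Also $ke^{C_1n\varepsilon^2}\le p^{1/100+1/40}=o(L)$. So (8) holds.

**Step 1: bounding the fields.** Let $Q'=Q'_{i,S}$ be the normalized restriction of (7) to $\{|F|,|F_i|\le1/40\}$.

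Under $Q_{i,S}$ and given $(x,y)$, the selected features are independent, with means at most $\varepsilon T$ in absolute value. The conditional means of $F$ and $F_i$ are then at most $k\varepsilon^2T\le1/80$ in absolute value. Since $k\varepsilon^2\le c_2/\log n$, Hoeffding's inequality gives

$$
Q_{i,S}\big(\max(|F|,|F_i|)>1/40\big)\le4n^{-2}.
$$

Under $Q'$ and given the features, $(x,y)$ has density at most $Ce^{s/40}$. Hence $Q'(s>T)\le Cn^{-3}$. The two laws are normalized restrictions of one measure, so

$$
\mathrm{TV}(Q',Q_{i,S})\le Cn^{-2}. \tag{13}
$$

In particular, each selected feature equals $1$ with $Q'$-probability at least $1/3$.

**Step 2: the graph.** Draw $\xi^1,\dots,\xi^\Omega$ independently from the feature marginal of $Q'$. These vectors and $S$ constitute the randomness of the prior.

Besides $a$ and $b$, create a group $I_l$ of $m$ nodes for each feature, and a group $G_\omega$ of $M$ nodes for each $\omega\in[\Omega]$. This uses $2+2kLm+\Omega M\le p$ nodes. The rest are isolated.

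For now we allow weights $-\infty$, which forbid both endpoints from being positive. The parameters are as follows.

- All pairs between $G_\omega$ and $G_{\omega'}$, for $\omega\ne\omega'$, have weight $-\infty$.
- All pairs between $G_\omega$ and $I_l$ have weight $-\infty$ when $\xi_l^\omega=-1$.
- Node $a$ is joined to every node of $I_l$, with weight $-2\varepsilon/(m\mu)$, when feature $l$ appears in $F$. Node $b$ is joined in the same way when $l$ appears in $F_i$.
- We put $\theta_{ab}=t_i$ and $\theta_{aa}=\theta_{bb}=k\varepsilon$.
- Nodes of $G_\omega$ have a potential $\eta_\omega$, chosen below.

All other parameters are zero. At most one group $G_\omega$ contains a positive value. Call its index the *state*, and use state $0$ if there is no such group. In state $\omega\ge1$, call $I_l$ *open* if $\xi^\omega_l=1$. The other feature groups are forced to zero.

**Step 3: summing out the groups.** Divide the weight of each group node by $\nu(0)$. A node forced to zero then contributes $1$. A free node with natural parameter $\eta$ contributes $\zeta(\eta)=e^{\bar A(\eta)}/\nu(0)$. Put $\zeta=\zeta(0)>1$.

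Let $w_l\in\{0,x,y,s\}$ be the sum of the values of the endpoints joined to $I_l$. An open group contributes

$$
\zeta^m\exp\Big(-2\varepsilon w_l+m\,\varphi_\nu\Big(\frac{2\varepsilon w_l}{m\mu}\Big)\Big).
$$

The linear terms combine with $k\varepsilon(x+y)$ to give $xF+yF_i$, evaluated at $\xi^\omega$. Let $n_\omega$ be the number of open groups. The total weight of $(\omega,x,y)$ is

$$
\big(\zeta(\eta_\omega)^M-1\big)\,\zeta^{mn_\omega}\exp\big(t_ixy+xF+yF_i+R_\omega\big)\,\nu(x)\nu(y), \tag{14}
$$

where $R_\omega$ is the sum of the $\varphi_\nu$ terms.

At most $2k$ of these terms are nonzero. We have $k\varepsilon\le c_2r(m)$ and $k\varepsilon^2\le1$, so (11) gives

$$
0\le R_\omega\le Ck\varepsilon\,s\min(1,s/m)\le s\,r(s)/40,\qquad R_\omega\le Cs^2/m. \tag{15}
$$

Let $N_\omega$ be the sum of (14) over $x,y$, omitting its first factor. By (12), (15) and $|F|,|F_i|\le1/40$, we have $N_\omega\asymp\zeta^{mn_\omega}$. Choose $\eta_\omega$ so that

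$$
\big(\zeta(\eta_\omega)^M-1\big)N_\omega=\zeta^M.
$$

This equation reads $M\bar A(\eta_\omega)=\log(N_\omega^{-1}+\zeta^{-M})$. Since $\bar A(0)=0$ and $\bar A'(0)>0$, it has a solution with $|\eta_\omega|\le CkLm/M$.

All nonzero states now have the same weight $\zeta^M$. For each $(x,y)$, state $0$ has weight at most $\zeta^{2kLm}$ times the corresponding summand of $N_1$, because each additional open group contributes at most $\zeta^m$. Since $kLm=o(M)$, state $0$ has probability at most $e^{-cM}$. Its contribution to $\mathbb Ee^{s/20}$ is also at most $e^{-cM}$.

**Step 4: comparison of the experiments.** Condition on a nonzero state $\omega$. We use three total variation estimates.

- By (12), (15) and $e^R-1\le Re^R$, the law of $(x,y)$ is within $C/m$ of $Q'(\cdot\mid\xi^\omega)$.
- Given $(x,y)$, at most $2km$ open feature nodes are tilted, each by at most $C\varepsilon s/m$. Their joint law has squared Hellinger distance at most $Cs^2/m$ from independent copies of $\nu$. After averaging over $(x,y)$, this costs $C/\sqrt m$ in total variation.
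- The group $G_\omega$ consists of independent $\eta_\omega$-tilts of $\nu$, conditioned not to be all zero. Its law is within $C\sqrt M|\eta_\omega|+e^{-cM}\le CkLm/\sqrt M$ of $\nu^{\otimes M}$.

Each error is $O(n^{-2})$, because $m\ge n^5$ and $kLm/\sqrt M\le Cp^{-0.14}$.

Up to total variation $O(n^{-2})$, one observation is therefore generated as follows. Draw $\omega$ uniformly from $[\Omega]$, and draw $(x,y)$ from $Q'(\cdot\mid\xi^\omega)$. Fill $G_\omega$, the open feature groups and the isolated nodes with independent draws from $\nu$. Set the remaining nodes to zero. Given $(\omega,\xi^\omega,x,y)$, this filling rule does not depend on $i$ or $S$.

The $n$ sampled states are distinct with probability at least $1-1/n$. On that event, averaging over $\xi^1,\dots,\xi^\Omega$ makes the $n$ triples $(\xi^\omega,x,y)$ independent with law $Q'$. By (13), the two data mixtures are within $o(1)$ of the images of $\bar Q_0$ and $\bar Q_1$ under a common Markov kernel. By Lemma 10, their total variation distance is at most $1/5+o(1)$.

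**Step 5: the moment conditions.** Equations (12), (14) and (15), with the estimate for state $0$, give $\mathbb Ee^{s/20}\le C$. Feature nodes are stochastically smaller than $\nu$. A node of $G_\omega$ is either zero, or an $o(1)$-tilt of $\nu$ conditioned on an event of probability at least $1/2$. Thus Assumption 2 holds for large $K$.

In every nonzero state, the event $x=y=1$ has probability at least $c$. On that event, every open feature node has conditional mean at least $c$. By Step 1 and Hoeffding's inequality, every selected group is open in at least a quarter of the states, except with prior probability $2ke^{-c\Omega}=o(1)$. The only neighbors of $a$ and $b$, other than each other, lie in selected groups. This proves Assumption 3.

Finally, replace $-\infty$ by a large finite negative weight. These edges do not meet $a$ or $b$. With their weights set to zero, the model is normalizable and has the required exponential moments, by the estimate for state $0$ and $\eta_\omega=o(1)$. Dominated convergence therefore applies as the weights tend to $-\infty$. We can keep each law within $n^{-2}$ in total variation and retain the moment bounds, after enlarging $K_0$ by a fixed factor.

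Both priors now lie in $\Theta(p,K)$ with probability $1-o(1)$, and (9) completes the proof of Theorem 6. ∎
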